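# The Exact Uniform Rate and Minimax Optimality of the NPMLE for Bivariate Current Status Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We show that the nonparametric maximum likelihood estimator (NPMLE) of a bivariate distribution function from current status data converges in the supremum norm, boundary included, at the exact rate $n^{-1/3}\log n$. We assume that the hidden vector has a positive continuous density on the closed unit square, and that the inspection times have a positive Lipschitz density there. We also show that no estimator has maximal risk of smaller order over a uniform neighbourhood of the hidden density. Thus the NPMLE attains the minimax rate, including its logarithm. The main tools are a monotonicity formula for the Kullback-Leibler divergence on strips and a Liouville theorem for the operator $\partial_1^2\partial_2^2$.

## 1. Bivariate Current Status Data.

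Let $Y$ have law $\nu$, distribution function $F$ and density $f$ on $[0,1]^2$. Let $T$ be independent of $Y$, with density $g$ on the same square. A point $t=(x,y)$ splits the square into four cells $Q_\alpha(t)$:

$$Q_{11}=[0,x]\times[0,y],\quad Q_{10}=[0,x]\times(y,1],\quad Q_{01}=(x,1]\times[0,y],\quad Q_{00}=(x,1]\times(y,1].$$

We observe $n$ independent copies $(T_i,\alpha_i)$ of $T$ and the index of the cell containing $Y$. An NPMLE is a probability measure $\mu$ on the square that maximizes $\sum_i\log\mu(Q_{\alpha_i}(T_i))$. Let $\widehat F_n$ be its distribution function. The maximizer is not unique, and our results hold for every measurable choice.

This is Example 1 of Van der Vaart and Wellner (2000), with one inspection on each axis. They deduced consistency from their preservation theorem for Glivenko-Cantelli classes. A global rate came later.

**Theorem 1.** (Gao and Wellner, 2013). If $f$ and $g$ are bounded away from zero and infinity, then the Hellinger distance between the fitted and true laws of an observation is $O_P(n^{-1/3}\log n)$.

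Combined with monotonicity, this bounds the uniform error only by $n^{-1/6}$, up to logarithms. Fang, Guntuboyina and Sen (2021) obtained related $L_2$ bounds for regression on a lattice. At a fixed point, Song (2001) proved a minimax lower bound of order $n^{-1/3}$. Groeneboom (2013) attained that rate with another estimator for smooth $F$, and posed the local rate of the NPMLE as an open problem. In one dimension the uniform error is $O_P((\log n/n)^{1/3})$; see, for example, Malov (2019).

We use two conditions.

(A1) $\Lambda^{-1}\le f,g\le\Lambda$ on $[0,1]^2$, and $g$ is Lipschitz with constant $\Lambda$.

(A2) $|f(s)-f(t)|\le\omega$ whenever $\|s-t\|_\infty\le r_0$.

**Theorem 2.** For every $\Lambda\ge1$ there is an $\omega>0$ with the following property. If (A1) and (A2) hold for some $r_0>0$, then for all $n\geq2$

$$\Pr\big(\|\widehat F_n-F\|_\infty>Cn^{-1/3}\log n\big)\le Cn^{-2},$$

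where $C$ depends only on $\Lambda$ and $r_0$.

Since $\omega$ does not depend on $r_0$, every positive continuous $f$ is covered. The bound is attained at each of these densities, however smooth.

**Theorem 3.** Under the conditions of Theorem 2, for every square $S\subset[0,1]^2$ of positive area and every $\beta>0$ there is a $c>0$ such that

$$\liminf_n\Pr\Big(\sup_S|\widehat F_n-F|\ge cn^{-1/3}\log n\Big)\ge1-\beta .$$

**Theorem 4.** Let $f_0$ be a positive continuous density and $g$ a positive Lipschitz density on $[0,1]^2$. Let $\mathcal N$ consist of the continuous densities $f$ with $\|f-f_0\|_\infty\le\beta$, for a sufficiently small fixed $\beta>0$. Then, with infima over all estimators,

$$\inf_{\tilde F_n}\sup_{f\in\mathcal N}E\|\tilde F_n-F\|_\infty\asymp\sup_{f\in\mathcal N}E\|\widehat F_n-F\|_\infty\asymp n^{-1/3}\log n .$$

Moreover, for each $t\in(0,1)^2$,

$$\inf_{\tilde F_n}\sup_{f\in\mathcal N}E|\tilde F_n(t)-F(t)|\gtrsim n^{-1/3}(\log n)^{2/3}.$$

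In particular, no estimator attains the pointwise rate $n^{-1/3}$ uniformly over $\mathcal N$. We do not determine the exact pointwise rate of the NPMLE at a fixed $f$, nor do we treat higher dimensions or repeated inspections.

The logarithm counts the dyadic shapes of a rectangle of area $n^{-1/3}$. We write the error at a point as a sum over these shapes, and show that each contributes $O(n^{-1/3})$ on average. Section 3 handles the longest rectangles. Sections 4 and 5 handle the others by rescaling and a Liouville theorem, a scheme familiar from elliptic regularity (Simon, 1997). Theorem 2 is proved in Section 6, and Theorems 3 and 4 in Section 7.

## 2. A Global Likelihood Inequality.

Put

$$\epsilon=n^{-1/3},\qquad L=\log n,\qquad\delta=\epsilon\sqrt L,\qquad B=\epsilon L,$$

and take $n$ large. Implied constants depend only on $\Lambda$ unless we say otherwise. Rectangles have sides parallel to the axes, $|R|$ is the area of $R$, and $KR$ is its concentric dilate by the factor $K$. The model is invariant under the symmetries of the square, and we use each estimate together with its symmetric versions.

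For a signed measure $\sigma$ write $\sigma_\alpha(t)=\sigma(Q_\alpha(t))$. Set $p_\alpha=\nu_\alpha$, $q_\alpha=\mu_\alpha$ and $e_\alpha=q_\alpha-p_\alpha$, so that $e_{11}=\widehat F_n-F$. We drop $\alpha$ when it is clear. Let $\mathbb P_\alpha$ put mass $1/n$ at each $T_i$ with $\alpha_i=\alpha$. Its mean $P_\alpha$ has density $p_\alpha g$. Put $\zeta_\alpha=\mathbb P_\alpha-P_\alpha$ and

$$H(z)=1-\sum_\alpha\int\frac{1\{z\in Q_\alpha(t)\}}{q_\alpha(t)}\,d\mathbb P_\alpha(t).$$

Differentiating the likelihood towards a point mass, and integrating with respect to $\mu$, gives

$$H\ge0,\qquad\int H\,d\mu=0.\tag{1}$$

If $\sigma$ has total mass zero, then

$$\int H\,d\sigma=-\sum_\alpha\int\frac{\sigma_\alpha}{q_\alpha}\,d\mathbb P_\alpha.\tag{2}$$

For a function $v$ on a rectangle $R$, let $\|v\|_R$ be the infimum of the total variation of the mixing measure over all representations of $v$ as a signed mixture of indicators of subrectangles. This is a version of the Hardy-Krause norm. It is submultiplicative, and

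$$\Big|\int_Rv\,d\zeta\Big|\le\|v\|_R\sup_{R'\subset R}|\zeta(R')|.$$

For a positive measure $\sigma$ we have $\|\sigma_\alpha\|_R\le\sup_R\sigma_\alpha$.

**Lemma 1.** If $\sigma\ge0$ and $\sigma_\alpha\ge a>0$ on $R$, then $\|1/\sigma_\alpha\|_R\le3a^{-2}\sup_R\sigma_\alpha$.

**Proof.** Let $\psi(z)=1/z+z/a^2$ for $z\ge a$, and $\psi(z)=\psi(a)$ for $z<a$. This function is convex and nondecreasing. Composition with it therefore preserves monotonicity together with nonnegativity of rectangular increments. Hence $\psi(\sigma_\alpha)-\psi(a)=\sigma'_\alpha$ for a positive measure $\sigma'$. Now use $1/\sigma_\alpha=\psi(\sigma_\alpha)-\sigma_\alpha/a^2$ on $R$. □

We use Talagrand's inequality in the following form (Bousquet, 2002). Let $Z$ be the supremum of the absolute centred sample means over a separable class of functions, bounded by $b$ and with variances at most $s^2$. Then, for a universal $C$,

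$$\Pr\big(Z>C(EZ+s\sqrt{x/n}+bx/n)\big)\le e^{-x}.\tag{3}$$

**Lemma 2.** On an event $\Omega_n$ of probability $1-O(n^{-2})$, the following hold for every $\alpha$.

(a) $\mathbb P_\alpha(R)\lesssim P_\alpha(R)+L/n$ for all rectangles $R$.

(b) Let $W=I_W\times J_W$ be a dyadic rectangle, $\pi=|W|\sup_Wp_\alpha$, and $A\le1$ with $n\pi A\ge L^2$. If $v$ vanishes outside $I\times J_W$, where $I\subset I_W$, then

$$\Big|\int v\,d\zeta_\alpha\Big|\lesssim\Big(\frac{|I|}{|I_W|}\,\frac L{nA}\,\sup_Wp_\alpha\int v^2\Big)^{1/2}+L\sqrt{\frac{\pi A}n}\,\|v\|_W .$$

**Proof.** For (a), apply Bernstein's inequality to rectangles with corners in $n^{-1}\mathbb Z^2$, and enlarge $R$ to such a rectangle.

For (b) we may take $A=2^{-m}$. There are polynomially many pairs $(W,A)$, so a union bound will cover all of them. Rescale $W$ to the unit square; the density of $P_\alpha$ becomes $O(\pi)$. Let $E_j$ average over dyadic intervals of length $2^{-j}$, with $E_{-1}=0$. Define the Haar projection on a hyperbolic cross by

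$$\Pi=\sum_{j=0}^mE_{m-j}\otimes(E_j-E_{j-1}),\qquad\xi=\Pi\zeta_\alpha .$$

For fixed $x$, the norm $\|\xi(x,\cdot)\|_2$ is the supremum of the $\zeta_\alpha$-integrals of the functions

$$\sum_{j\le m}\ \sum_{h\text{ of level }j}b_h\,2^{m-j}1_{I_{m-j}(x)}\otimes h,\qquad\sum b_h^2\le1.$$

Here $h$ runs through the orthonormal Haar system, and $I_i(x)$ is the dyadic interval of length $2^{-i}$ containing $x$. These functions are $O(1/A)$ and have variance $O(\pi/A)$. Also $E\|\xi(x,\cdot)\|_2^2\lesssim\pi L/(nA)$. By (3),

$$\sup_x\|\xi(x,\cdot)\|_2^2\lesssim\pi L/(nA)$$

outside an event of probability at most any prescribed power of $1/n$. The same holds in the other direction. Cauchy-Schwarz now bounds $\int v\xi$ by the first term in (b).

For a rectangle $R$, the function $1_R-\Pi1_R$ is bounded by $m+2$. Its squared $L_2$ norm is $\lesssim\sum_{i+j>m}2^{-i-j}\lesssim LA$. Bernstein's inequality gives, simultaneously for rectangles with corners in $n^{-1}\mathbb Z^2$,

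$$\Big|\zeta_\alpha(R)-\int_R\xi\Big|\lesssim L\sqrt{\pi A/n}+L^2/n\lesssim L\sqrt{\pi A/n}.$$

Passing to arbitrary rectangles costs $O(L/n)$, by (a) and the bound on $\xi$. This gives the second term. □

The next proposition starts from the inequality in Proposition 3 of Van der Vaart and Wellner (2000), which is related to work of Pfanzagl (1988) and Van de Geer (1993). We keep two nonnegative remainders, both of which will be needed.

**Proposition 1.** Let $h^2=\sum_\alpha\int ge_\alpha^2/(p_\alpha+q_\alpha)$. Under (A1), on $\Omega_n$,

$$\int H\,d\nu+\sum_\alpha\int\frac{e_\alpha^2}{q_\alpha(p_\alpha+q_\alpha)}\,d\mathbb P_\alpha+h^2\lesssim\delta^2.\tag{4}$$

Furthermore, for a constant $M_0$,

$$q_\alpha(t)\asymp p_\alpha(t)\asymp|Q_\alpha(t)|\quad\text{whenever }|Q_\alpha(t)|\ge M_0\delta.\tag{5}$$

**Proof.** Put $\varphi=e/(p+q)$. Since $2\varphi=e/q+e^2/(q(p+q))$ and $\sum_\alpha e_\alpha=0$, the left side of (4) equals $2\sum_\alpha\int\varphi_\alpha\,d\zeta_\alpha$. By symmetry it suffices to bound the term $\alpha=11$.

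For nonnegative numbers $p,q$, not both zero,

$$q\le3p+3(q-p)^2/(p+q).\tag{6}$$

It follows that

$$q_{11}(x,y)\lesssim xy+h^2/(xy).\tag{7}$$

For $x,y\le1/2$, average (6) over $[x,2x]\times[y,2y]$. For $y\le1/2<x$, average the resulting bound on $q_{11}+q_{01}$ over $[0,1]\times[y,2y]$. The other cases are symmetric or trivial.

Consider $W=(2^{-i-1},2^{-i}]\times(2^{-j-1},2^{-j}]$ with $2^{-i-j}\ge\epsilon$, so that $\pi\asymp4^{-i-j}$. As $\varphi=1-2p/(p+q)$, Lemma 1 and (7) give $\|\varphi\|_W\lesssim1+h^2/\pi$. Apply Lemma 2(b) with $A=(n\pi)^{-1/3}$:

$$\Big|\int_W\varphi\,d\zeta\Big|\lesssim\pi^{1/6}\delta\Big(\int_W\frac{e^2}{p+q}\Big)^{1/2}+\pi^{1/3}\delta^2(1+h^2/\pi).$$

The sum over $W$ is $\lesssim\delta h+\delta^2+L^2\epsilon^{2/3}h^2$. The rest of the square is covered by $O(L)$ rectangles of $P_{11}$-mass $O(\epsilon^2)$. It contributes $O(\delta^2)$, by Lemma 2(a) and $|\varphi|\le1$. This proves (4).

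The upper bound in (5) follows from (7). If $q_{11}(x,y)<xy/(8\Lambda)$, then $q_{11}\le p_{11}/2$ on $[x/2,x]\times[y/2,y]$, whence $h\gtrsim xy$. This proves the lower bound. □

## 3. A Monotonicity Formula on Strips.

We now pass from an integral over the square to an integral over each line. The loss in the squared error is a single logarithm.

**Proposition 2.** Assume (A1) and (A2), with $\omega$ sufficiently small in terms of $\Lambda$. There is an $M=M(\Lambda,r_0)$ such that on $\Omega_n$, for all $x_0\in[MB,3/4]$,

$$\sum_\alpha\int_{\{y:\,|Q_\alpha(x_0,y)|\ge B\}}\frac{e_\alpha^2}{p_\alpha}(x_0,y)\,dy\le\frac{MB^2}{x_0}.\tag{8}$$

Both marginal distribution functions of $\mu$ are uniformly within $C(\Lambda,r_0)B$ of those of $\nu$.

**Proof.** Let $c_0\le\min(r_0/2,1/10)$ be small. Put $r_1=c_0x_0$ and $r_2=B/c_0$, and take $M\ge c_0^{-2}$. For $r_2\le r\le r_1$ let $x_\pm=x_0\pm r$ and $I=(x_-,x_+]$. We call $I\times[0,1]$ the strip.

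Let $y_\alpha\in\{y,1-y\}$ be the height of $Q_\alpha$. For $\alpha=11,10$ let $\xi_\alpha$ be the least power of two that is at least $x_0+r_1$, and otherwise let $\xi_\alpha=1$. On the strip, $p_\alpha\asymp\xi_\alpha y_\alpha$. Choose a power of two $b_\alpha$ with $\xi_\alpha b_\alpha$ within a factor two of a large fixed multiple of $\delta$, and put $J_\alpha=\{y:y_\alpha>b_\alpha\}$. Then (5) holds on $I\times J_\alpha$, and $J_\alpha\supset[1/4,3/4]$.

With $k(z)=z-\log(1+z)$ and $\kappa_\alpha[z]=g\,p_\alpha k(z/p_\alpha)$, define

$$N(x)=\sum_\alpha\int_{J_\alpha}\kappa_\alpha[e_\alpha]\,dy,\qquad\Sigma(r)=\frac{N(x_-)+N(x_+)}2,\qquad m(r)=\frac1{2r}\int_IN.$$

On these sets $\kappa[e]\asymp e^2/p$. Also $\Sigma=m+rm'$ almost everywhere. We will show that $m$ is nearly increasing.

*Step 1: a competitor.* Let $\mu^I$ and $\nu^I$ result from spreading the mass in the strip uniformly in $x$, without changing its $y$-coordinate. On the strip, $\mu^I_\alpha$ is the linear interpolant $\mathrm{Lin}\,q_\alpha$ between $x_-$ and $x_+$, and similarly for $\nu^I_\alpha$.

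Let $\sigma$ be a signed measure on the strip with density $O(\omega)$, whose integral and first moment in $x$ vanish for each $y$. It will be chosen in Step 5. Put $\tau=\nu-\nu^I-\sigma$.

Write $V_\mu(y)=\mu(I\times[0,y])$, define $V_\nu$ likewise, and put $\lambda=V_\mu(1)/V_\nu(1)$. The quantile map $(x,y)\mapsto(x,V_\mu^{-1}(\lambda V_\nu(y)))$ carries $\lambda\nu^I$ to $\mu^I$ on the strip. Let $\sigma'$ be the image of $\lambda\sigma$, with $\sigma'=0$ if $\lambda=0$. For small $\omega$ we have $|\sigma'|\le\mu^I/2$. Hence $\tilde\mu=\mu^I+\sigma'$ is a probability measure.

Set $\rho_\alpha=\sigma'_\alpha-\sigma_\alpha$, $D_\alpha(y)=e_\alpha(x_+,y)-e_\alpha(x_-,y)$ and $D=D_{11}+D_{10}=V_\mu(1)-V_\nu(1)$. Then

$$\int_I\rho_\alpha\,dx=0,\qquad|\rho_\alpha|\lesssim\omega\big(|D_\alpha(y)|+y_\alpha|D|\big).\tag{9}$$

The equality follows from the two vanishing moments. For the inequality, $\sigma'_{11}(x,y)=\lambda\sigma_{11}(x,y^*)$, where $\lambda V_\nu(y^*)=V_\mu(y)$. Thus

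$$|\rho_{11}|\lesssim\omega\big(|V_\mu(y)-\lambda V_\nu(y)|+|\lambda-1|V_\nu(y)\big).$$

Here $V_\mu-V_\nu=D_{11}$ and $|\lambda-1|V_\nu(y)\lesssim y|D|$. The other cells are treated in the same way.

*Step 2: the likelihood inequality.* Put $d_\alpha=(\mu-\tilde\mu-\tau)_\alpha$. These functions vanish off the strip and sum to zero. On the strip,

$$\tilde e:=e-d=\mathrm{Lin}\,e+\rho,\qquad p+\tilde e=\tilde\mu_\alpha+\tau_\alpha,\qquad|\tau_\alpha|\lesssim(r/x_0)p_\alpha .$$

For small $c_0$, therefore, $p+\tilde e\asymp p$ on $I\times J_\alpha$. By (1) and (2),

$$\sum_\alpha\Big(\int\frac{d_\alpha}{q_\alpha}\,d\mathbb P_\alpha-\int d_\alpha g\Big)\ge\int H\,d\tau .$$

On $I\times J_\alpha^c$ we have $-d\lesssim\xi_\alpha b_\alpha$ by monotonicity. There, (6) with $p$ and $q$ interchanged also gives

$$\frac dq\le C+C\frac r{x_0}\frac{e^2}{q(p+q)}.$$

By Lemma 2(a) and (4), these regions contribute at most $Cr\delta^2/x_0$.

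On $I\times J_\alpha$ put $v=d/q$, and set $v=0$ elsewhere. The function $v$ is bounded, and

$$g(p/q-1)d=\kappa[\tilde e]-\kappa[e]-gp\,k(-v).$$

Consequently, for some $c>0$,

$$2r\,m(r)+c\sum_\alpha\int pv^2\le\sum_\alpha\int_{I\times J_\alpha}\kappa[\tilde e]+\sum_\alpha\int v\,d\zeta+\frac{Cr\delta^2}{x_0}-\int H\,d\tau.\tag{10}$$

*Step 3: convexity.* All arguments of $k$ lie in a fixed compact subinterval of $(-1,\infty)$. There $k''\asymp1$ and $|zk'(z)|\lesssim k(z)$. Replacing $g,p$ by their values $\bar g,\bar p$ at $(x_0,y)$ therefore changes $\kappa$ by a factor $1+O(r/x_0)$. Strong convexity, Taylor's formula and the equality in (9) give

$$\int_I\bar p\,k(\tilde e/\bar p)\,dx\le r\sum_\pm\bar p\,k\big(e(x_\pm,y)/\bar p\big)-\frac{crD_\alpha^2}{\bar p}+C\int_I\frac{|D_\alpha\rho|+\rho^2}{\bar p}\,dx .$$

Multiply by $\bar g$, integrate over $J_\alpha$, and sum over $\alpha$. Averaging $D=D_{11}+D_{10}$ over $[1/4,3/4]$ shows that $D^2/x_0\lesssim\sum_\alpha\int_{J_\alpha}D_\alpha^2/\bar p$. By (9), the last two terms thus have a nonpositive total when $\omega$ is small. Hence

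$$\sum_\alpha\int_{I\times J_\alpha}\kappa[\tilde e]\le(1+Cr/x_0)\,2r\Sigma(r).\tag{11}$$

*Step 4: the empirical term.* Cover $I\times J_\alpha$ by the $O(L)$ layers $W_j=[0,\xi_\alpha]\times\{2^{-j-1}<y_\alpha\le2^{-j}\}$. Apply Lemma 2(b) to each, with

$$\pi\asymp\xi_\alpha^24^{-j},\qquad A=\epsilon a_j,\qquad a_j=\min(2^j/x_0,L).$$

The condition $n\pi A\ge L^2$ holds by the choice of $b_\alpha$ if $a_j=L$, and because $\pi\gtrsim L^{-2}$ otherwise. Lemma 1 gives

$$\|v\|_{W_j}\lesssim2^j\xi_\alpha^{-1}V_j,\qquad V_j=(\mu+\nu)(I\times\{y_\alpha\le2^{-j}\}).$$

For $j\ge1$ we have $V_j\lesssim r2^{-j}+|D_\alpha(y)|$ at every height $y$ of $W_{j-1}$. Also $V_0\lesssim r+|D|$. Averaging gives $V_j\lesssim r2^{-j}+\Sigma_j^{1/2}$ for numbers $\Sigma_j$ with $\sum_j\Sigma_j\lesssim\Sigma(r)$. Since $\sum_j1/a_j\lesssim1$,

$$\Big|\int v\,d\zeta\Big|\lesssim\Big(\frac{r\delta^2}{x_0}\int pv^2\Big)^{1/2}+\delta^2\sum_j\sqrt{a_j}\,V_j .$$

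The last term is $\lesssim r\delta^2/x_0+B^2\Sigma^{1/2}$. Insert this and (11) into (10), absorb $\int pv^2$, and use $B\Sigma^{1/2}\le B^2+\Sigma$. We obtain

$$-m'(r)\le C\Big(\frac1{x_0}+\frac B{r^2}\Big)\Sigma(r)+\frac{C\delta^2}{x_0r}+\frac{CB^3}{r^2}-\frac1{2r^2}\int H\,d\tau.\tag{12}$$

*Step 5: summing over scales.* Let $m$ attain its maximum $m^*$ on $[r_2,r_1]$ at $r_*$. We choose $\sigma$ so that the last term in (12) is a derivative in $r$.

By (A2), $\nu-\nu^I$ has density bounded by $\omega$. Its first moment in $x$ at height $y$ is therefore a number $\ell_r(y)=O(\omega r^2)$. Fix an odd $\chi\in C_c^1(-1,1)$ with $\int x\chi(x)\,dx=1$, and put

$$\Theta_r(x,y)=r^{-2}\chi\Big(\frac{x-x_0}r\Big)\int_{r_*}^r\frac{\ell_s(y)}{s^2}\,ds .$$

Let $\tau$ have density $r^2\partial_r\Theta_r$. This density is $O(\omega)$, and at height $y$ it has integral zero and first moment $\ell_r(y)$. Thus $\sigma=\nu-\nu^I-\tau$ satisfies the requirements of Step 1.

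Integrate (12) over $[r_*,r_1]$. The last term gives $-\frac12\int H\Theta_{r_1}=O(\delta^2/r_1)$, by (4). Likewise $m(r_1)\lesssim\delta^2/r_1$. Since $\Sigma=(rm)'$, the first term gives at most $Cc_0m^*$. Hence

$$m^*\le Cc_0m^*+C\delta^2/r_1+CB^2/x_0 .$$

For small $c_0$ this proves $m(r_2)\lesssim B^2/x_0$, with constants now depending also on $r_0$.

By monotonicity of $q_\alpha$, for $0<s\le r_2$,

$$|e_\alpha(x_0,y)|\le|e_\alpha(x_0-s,y)|+|e_\alpha(x_0+s,y)|+\Lambda sy_\alpha .$$

Squaring and averaging proves (8). The first marginal error is $e_{11}+e_{10}$. Averaging it over $y\in[1/4,3/4]$ bounds it by $CB$ on $[MB,3/4]$. Symmetry and monotonicity give the remaining assertions. □

## 4. A Liouville Theorem.

For $z=(x,y)$ and $z'=(x',y')$ write

$$\Delta U(z,z')=U(x,y)+U(x',y')-U(x,y')-U(x',y).$$

We write $\Delta U(R)$ when $z,z'$ are the lower left and upper right corners of $R$. By (1), $\Delta H\le0$ for $\mu\otimes\mu$-almost every pair: exchanging the coordinates of two mass points cannot increase the likelihood. This is the two-point form of cyclical monotonicity in optimal transport. In the absence of noise it leaves only the trivial solution.

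The remaining notation of this section is local to it.

**Theorem 5.** Let $U$ be continuous on $\mathbb R^2$, with $|U(z)|\le C\log(2+\|z\|)$. Suppose that the distribution $\mu=1+\partial_1^2\partial_2^2U$ is a positive measure, and that $\Delta U(z,z')\le0$ for all $z,z'$ in its support. Then $\Delta U\equiv0$.

**Proof.** We average the exchange inequality against a kernel for which its quadratic part is positive.

*Step 1: the kernel.* Put $x=\sinh s$, $r=\cosh s$ and $D=\partial_s=r\partial_x$. The functions $r^{1/2}e^{\pm20s}$ solve $\partial_x^2V=\phi V$, where

$$\phi=r^{-2}\big(400+\tfrac12-\tfrac34\tanh^2s\big).$$

Their Wronskian has absolute value $40$. Thus $\phi-\partial_x^2$ has Green function

$$k(x,x')=\tfrac1{40}\sqrt{r(x)r(x')}\,e^{-20|s-s'|}.$$

Let $Ph(x)=\int k(x,x')h(x')\phi(x')\,dx'$. This operator is symmetric with respect to $\phi\,dx$. It satisfies $P1=1$ and $(\phi-\partial_x^2)(1-P)h=-h''$.

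Differentiating the kernel shows that, for $i+j\le2$, the operator $D^iPD^j$ is a bounded multiplier plus an integral operator in $s$ with kernel $O(e^{-19|s-s'|})$. Hence

$$r^\gamma D^iPD^jr^{-\gamma}\text{ is bounded on }L_p(ds),\qquad i+j\le2,\quad|\gamma|\le10,\quad1\le p\le\infty.\tag{13}$$

Subscripts $1,2$ will indicate the coordinate. Put $\rho=r_1r_2$ and $\langle a,b\rangle=\iint ab\,\phi_1\phi_2\,dx\,dy$.

*Step 2: the quadratic part.* For now let $U$ be smooth, with every derivative $O(\rho^{1/8})$. Assume only that $|U|\le\tau\rho^{1/8}$ for a small $\tau$, and that $\mu=1+\theta\ge0$, where $\theta=\partial_1^2\partial_2^2U$. The growth bounds justify the integrations by parts below, and all constants in Steps 2 and 3 are absolute. Since $|\theta|\le2+\theta$, integration by parts gives

$$\iint\rho^{-3/2}|\theta|\,dx\,dy\lesssim1.\tag{14}$$

Let $\mathcal X$ be one half of the integral of $\Delta U(z,z')$ against

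$$k(x,x')k(y,y')\,\phi(x)\phi(x')\phi(y)\phi(y')\,d\mu(z)\,d\mu(z').$$

With $G=(1-P_1)(1-P_2)U$ and $\mathcal E=\langle G,\theta\rangle$, we have

$$\mathcal X=\langle U,\mu P_1P_2\mu-P_1\mu\,P_2\mu\rangle=\mathcal E+\langle U,\theta P_1P_2\theta\rangle-\langle U,P_1\theta\,P_2\theta\rangle.\tag{15}$$

By (13) and (14), $\mathcal E\lesssim\tau$.

Next, $\theta=(\phi_1-\partial_1^2)(\phi_2-\partial_2^2)G$. With $\ell=\phi^{-1/2}$, in one variable,

$$\int\phi a(\phi b-b'')=\int\phi^2\,(a,\ \ell a')\begin{pmatrix}1&-2\ell'\\0&1\end{pmatrix}\begin{pmatrix}b\\ \ell b'\end{pmatrix}.$$

Since $|\ell'|\le1/10$, the tensor product of two such matrices is within $(6/5)^2-1<1/2$ of the identity in operator norm. Apply the formula in both variables. For $\Gamma=\rho^{-3/2}G$, with norms in $L_2(ds_1ds_2)$, this gives

$$\|\Gamma\|_*^2:=\sum_{i,j\le1}\|D_1^iD_2^j\Gamma\|_2^2\lesssim\mathcal E .$$

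The operator $r^{1/2}(\phi-\partial_x^2)r^{3/2}$ has order two in $D$, and its coefficients and their derivatives are bounded. Consequently

$$\rho^{1/2}\theta=\sum_{i,j\le1}D_1^iD_2^j\theta_{ij},\qquad\|\theta_{ij}\|_2\lesssim\mathcal E^{1/2}.\tag{16}$$

*Step 3: the cubic terms.* By (13), $|P_1P_2\theta|\lesssim\tau\rho^{1/8-2}$. So the middle term on the right of (15) is $O(\tau^2)$.

In the last term write $U=P_1U+P_2(1-P_1)U+G$. We have $P_2\theta=\partial_1^2A$, where $A=P_2\partial_2^2U$ satisfies $|A|\lesssim\tau\rho^{1/8}r_2^{-2}$. Two integrations by parts, followed by (13) and (14), give

$$|\langle P_1U,P_1\theta\,P_2\theta\rangle|\lesssim\tau^2\sum_{i\le2}\iint\rho^{-15/4}|D_1^iP_1\theta|\,dx\,dy\lesssim\tau^2 .$$

The same argument in the second variable handles $P_2(1-P_1)U$.

For the term with $G$, (13) and (16) give

$$\rho^{1/2}P_2\theta=a_0+D_1a_1,\qquad\rho^{1/2}P_1\theta=b_0+D_2b_1,$$

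where $a_i,D_2a_i,b_j,D_1b_j$ all have norm $O(\mathcal E^{1/2})$. The term is the sum over $i,j\le1$ of the integrals $\iint\Psi\,D_1^ia_i\,D_2^jb_j\,ds_1ds_2$, with $\Psi=\phi_1\phi_2\rho^{3/2}\Gamma$. Here $\|\Psi\|_*\lesssim\mathcal E^{1/2}$. By inserting a smooth cutoff before expanding, and then using dominated convergence, we may assume that $\Psi$ has compact support. Then

$$\iint\Psi\,D_1a\,D_2b=\iint\big(ab\,D_1D_2\Psi+b\,D_1\Psi\,D_2a+a\,D_2\Psi\,D_1b+\Psi\,D_2a\,D_1b\big).$$

The one-dimensional Sobolev inequality gives $\|\Psi\|_\infty\lesssim\|\Psi\|_*$ and

$$\|ab\|_2\le\big\|\sup_{s_2}|a|\big\|_2\,\big\|\sup_{s_1}|b|\big\|_2\lesssim(\|a\|_2+\|D_2a\|_2)(\|b\|_2+\|D_1b\|_2).$$

The latter bound applies equally to $(D_1\Psi)b$ and $a(D_2\Psi)$. Thus the integral with $i=j=1$ is $O(\mathcal E^{3/2})$. The other three need at most one integration by parts and obey the same bound.

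We have shown that $\mathcal E\le\mathcal X+C\tau^2+C\mathcal E^{3/2}$. Since $\mathcal E\lesssim\tau$, it follows for small $\tau$ that $\mathcal E\le2\mathcal X+C\tau^2$. By (16), for $\chi\in C_c^\infty((-1,1)^2)$,

$$\Big|\iint\chi\theta\,dx\,dy\Big|\lesssim\big(\max(\mathcal X,0)+\tau^2\big)^{1/2}\|\partial_1\partial_2\chi\|_{L_2(dx\,dy)}.\tag{17}$$

*Step 4: rescaling.* Inequality (17) extends by mollification to continuous $U$ with $|U|\le\tau\rho^{1/8}$ and $\mu\ge0$. Indeed, the mollified measures converge vaguely and give mass $O(\rho^{1/8})$ to unit squares. The integrals defining $\mathcal X$ therefore have uniformly small tails and converge.

Now let $U$ be as in the theorem, and let $\chi$ be any test function. For large $K$, apply (17) to $K^{-4}U(Kz)$ and $\chi(Kz)$. Here $\mathcal X\le0$ and $\tau=O(K^{-15/4})$. The left side equals $K^{-2}|\int\chi\,d\theta|$, and the norm on the right is $O(K)$. So $\int\chi\,d\theta=O(K^{-3/4})$, and hence $\theta=0$.

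The support of $\mu$ is now the whole plane, so $\Delta U\le0$ everywhere. Interchanging $y$ and $y'$ reverses its sign, so it vanishes. □

## 5. From Large Rectangles to Small Ones.

Say that $u$ has increments $\mu-\nu$ if $\Delta u(R)=(\mu-\nu)(R)$ for rectangles $R=(x,x']\times(y,y']$. Let $h_R$ equal $1$ on the lower left and upper right quarters of $R$, $-1$ on the other quarters, and $0$ elsewhere. Let $\psi_R$ be the product of the tent functions of height one on its sides. Then

$$\int h_Ru=\frac{|R|}4\int\psi_R\,d(\mu-\nu).\tag{18}$$

Suppose that $|R|\ge A$ and $|\int_{R'}u|\le\eta$ for all subrectangles of area at most $A$. Subdividing $R$ in (18) gives

$$\mu(R)\ge\frac{|R|}{4\Lambda}-\frac{C\eta}A.\tag{19}$$

**Lemma 3.** Let $H\ge0$ on a rectangle $R$, and let $A\le|R|$ and $\eta>0$. Suppose that every subrectangle of area $A$ contains a zero of $H$, and that $|\Delta H|\le\eta$ on subrectangles of area at most $A$. Then $|\Delta H|\lesssim\eta\log(2|R|/A)$ on all subrectangles.

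**Proof.** Rescale $R$ to the unit square. Subtract from $H$ its infimum on each vertical line, and then subtract the new infimum on each horizontal line. This preserves nonnegativity, the existing zeros and $\Delta H$. The infimum on every horizontal and vertical line is now zero.

Fix $(x,y)$ and choose $m$ with $1/2<2^mA\le1$. For $0\le j\le m$ choose intervals $I_j\ni x$ of length $2^jA$ and nested intervals $J_j\ni y$ of length $2^{-j}$. Let $(x_j,y_j)\in I_j\times J_j$ be a zero. Choose $y_{-1}$ and $x'$ with $H(x,y_{-1})\le\eta$ and $H(x',y)\le\eta$.

The rectangle spanned by $(x,y_j)$ and $(x_j,y_{j-1})$ has area at most $2A$. Hence $H(x,y_j)\le H(x,y_{j-1})+2\eta$. Similarly, $H(x,y)\le H(x,y_m)+H(x',y)+2\eta$. Thus $0\le H\le(2m+6)\eta$. □

Call a rectangle $R$ *good for $H$* if $|\Delta H(R')|\le|R|^2$ for all $R'\subset R$. The next result is deterministic.

**Proposition 3.** There is a $K=K(\Lambda)\ge4$ with the following property. On $KR$, let $\mu$ be a finite positive measure, and let $\nu$ have a density in $[\Lambda^{-1},\Lambda]$ with oscillation at most $1/K$. Let $u$ be bounded and measurable with increments $\mu-\nu$. Let $H\ge0$ vanish $\mu$-almost everywhere. Suppose that, for a constant $w\in[(4\Lambda)^{-2},(4\Lambda)^2]$,

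$$\Big|\Delta H(R')-w\int_{R'}u\Big|\le|R|^2/K\qquad\text{for all }R'\subset KR.$$

If every subrectangle of $KR$ of area $2|R|$ is good for $H$, then so is $R$.

**Proof.** Otherwise take counterexamples with $K\to\infty$. Map $R$ to the unit square centred at zero, dividing $\mu,\nu,u$ by $|R|$ and $H$ by $|R|^2$. Along a subsequence, $w_K\to w$ and the densities of $\nu_K$ converge uniformly to a constant $f_\infty>0$.

On rectangles of area at most two, $\Delta H_K$ and $\int u_K$ are uniformly bounded. By (19), every rectangle of a sufficiently large fixed area contains a zero of $H_K$. Lemma 3 therefore bounds $|\Delta H_K|$ by $C\log(2+X)$ on subrectangles of $[-X,X]^2$, once $K$ is large.

We claim that $U_K(x,y)=\int_0^x\int_0^yu_K$ is asymptotically equicontinuous on compact sets. Let $I$ be an interval of length at most $X$, and put

$$b(y)=\int_{I+|I|}u_K(x,y)\,dx-\int_Iu_K(x,y)\,dx .$$

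Since $\mu_K\ge0$, the function $b(y)+\Lambda X^2y$ is nondecreasing. The integrals of $b$ over unit intervals are bounded in terms of $X$. Hence $|b|\le C_X$ at distance at least one from the boundary of the domain. Compare $I\times J$ with $N$ consecutive horizontal translates. For $|J|\le1/(NX)$ their union has area at most one, so

$$\Big|\int_{I\times J}u_K\Big|\le C_XN|J|+C/N$$

on compact sets, for each fixed $N$ and large $K$. The same holds in the other direction, proving the claim.

A subsequence of $U_K$ thus converges locally uniformly to a continuous $U$, and $\Delta H_K\to w\Delta U$ locally uniformly. As $U$ vanishes on the axes, it has logarithmic growth. The measures $\mu_K$ converge as distributions, hence vaguely, to $f_\infty+\partial_1^2\partial_2^2U$. Every support point of this limit is a limit of zeros of $H_K$. So $\Delta U\le0$ on pairs of support points.

Theorem 5, applied to $U/f_\infty$, gives $\Delta U\equiv0$. The unit square is then good for large $K$, a contradiction. □

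## 6. The Upper Bound.

Fix $K$ from Proposition 3, put $\gamma=\log2/\log K\le1/2$, and fix $\omega\le1/K$ small enough for Proposition 2. Constants may now depend on $r_0$. We work on $\Omega_n$.

Let $t_0=(x_0,y_0)$ satisfy $x_0,y_0\le1/2$ and $a:=x_0y_0\ge M_1B$, where $M_1$ is a large constant. Put

$$W=[x_0/2,3x_0/2]\times[y_0/2,3y_0/2],\qquad A_0=B(B/a)^{1/3}.$$

For $R=I\times J$ let $d(R)=\max(|I|/x_0,|J|/y_0)$. "Good" will mean good for $aH$.

Let $s_{11}=s_{00}=1$ and $s_{10}=s_{01}=-1$. Each $s_\alpha e_\alpha$ differs from $e_{11}$ only by marginal errors. It therefore has increments $\mu-\nu$ and lies within $O(B)$ of $e_{11}$. By (8), the average of $e_\alpha^2$ along any horizontal or vertical segment crossing $W$ is $O(B^2)$. Consequently

$$\int_Re_\alpha^2\lesssim|R|B^2/d(R),\qquad R\subset W.\tag{20}$$

For rectangles closed on the left and below and open on the other sides, the definition of $H$ gives

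$$\Delta H(R)=\sum_\alpha s_\alpha\Big(\int_R\frac{ge_\alpha}{q_\alpha}-\int_R\frac{d\zeta_\alpha}{q_\alpha}\Big).\tag{21}$$

Define

$$Z(S,A)=\max_\alpha\sup\{|\zeta_\alpha(R)|:R\subset S,\ |R|\le A\},\qquad Z(S)=Z(S,|S|).$$

By (5) and Lemma 1, $\|a/q_\alpha\|_W\lesssim1$. Thus, for $R'\subset R\subset W$,

$$a|\Delta H(R')|\lesssim Z(R)+|R|B/\sqrt{d(R)}.\tag{22}$$

We also freeze the coefficients of (21) at a point $t_1\in R$, by setting

$$w=a\sum_\alpha\frac g{p_\alpha}(t_1),\qquad u=\frac aw\sum_\alpha\frac g{p_\alpha}(t_1)\,s_\alpha e_\alpha .$$

Then $(4\Lambda)^{-2}\le w\le(4\Lambda)^2$. The function $u$ has increments $\mu-\nu$, and $|u-e_{11}|\lesssim B$. On $R$,

$$a\Big|\frac g{q_\alpha}-\frac g{p_\alpha}(t_1)\Big|\lesssim d(R)+\frac{|e_\alpha|}a .$$

If $|R|\ge A_0$, then $d(R)\ge\sqrt{A_0/a}$, so $B^2/(a\,d(R))\le A_0$. By (20), for such $R$ and all $R'\subset R$,

$$\Big|a\Delta H(R')-w\int_{R'}u\Big|\lesssim Z(R')+|R|\big(B\sqrt{d(R)}+A_0\big).\tag{23}$$

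**Lemma 4.** There are constants $c_1,C_1>0$ such that a rectangle $R\subset\frac12W$ is good whenever $|R|\ge C_1(A_0+B\,d(R)^\gamma)$ and

$$Z(K^{j+1}R,\ K^22^j|R|)\le c_14^j|R|^2\quad\text{for all }j\ge0\text{ with }2^j|R|\le1.$$

**Proof.** Suppose that $R_0=R$ is not good. We construct rectangles $R_j\subset W$ that are not good, with $R_{j+1}\subset KR_j$ and $|R_j|=2^j|R|$.

Assume that $R_0,\dots,R_j$ have been found, and write $d_j=d(R_j)$. We have $KR_j\subset K^{j+1}R$, so $Z(KR_j)\le c_1|R_j|^2$. Since $d_j\le\min(1,K^jd_0)$,

$$B\sqrt{d_j}\le2^jBd_0^\gamma\le|R_j|/C_1 .$$

For small $c_1$, (22) and the fact that $R_j$ is not good also give $\sqrt{d_j}\lesssim B/|R_j|$. The same two bounds hold at all earlier indices. As the areas double, they imply $\sum_{i\le j}d_i\lesssim1/C_1$.

For large $C_1$, therefore, $KR_j$ lies in $W$ and has sides at most $r_0$. By (23), applied to $KR_j$, the error in Proposition 3 is at most $C(c_1+1/C_1)|R_j|^2\le|R_j|^2/K$. That proposition supplies $R_{j+1}$. The construction never stops, which is impossible inside $W$. □

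Let $S_i$ be the rectangle centred at $t_0$ with height $2^{1-i}y_0$ and area $\epsilon$. Put $Z_{i,l}=Z(K^{l+1}S_i,K^22^l\epsilon)$. To obtain the exact logarithm we bound the sum over shapes before taking a union over locations.

**Lemma 5.** With probability $1-O(n^{-2})$, for all $t_0\in n^{-1}\mathbb Z^2\cap(0,1/2]^2$ and all $l\ge0$ with $2^l\epsilon\le1$,

$$\sum_{1\le i\le L}Z_{i,l}\lesssim L\epsilon^2\sqrt{(l+1)2^l}.$$

**Proof.** The local maximal inequality of Van der Vaart and Wellner (2011, Theorem 2.1), applied to rectangles with envelope $1_S$, gives

$$EZ(S,A)\lesssim\sqrt{A\ell/n}+\ell/n,\qquad\ell=\log(2|S|/A),\quad A\le|S|.\tag{24}$$

This bounds the expectation of the sum as required.

For fixed $\alpha$, the sum is the supremum of the $\zeta_\alpha$-integrals of functions $\sum_i\pm1_{R_i}$, with $R_i$ as in the definition of $Z_{i,l}$. These functions are bounded by $L$. Since $|S_i\cap S_{i'}|=2^{-|i-i'|}\epsilon$, their variances are

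$$\lesssim\sum_{i,i'}\min\big(K^22^l,\ K^{2l+2}2^{-|i-i'|}\big)\epsilon\lesssim L(l+1)2^l\epsilon .$$

Apply (3) with $x$ a large multiple of $L$, and take a union bound. □

**Proof of Theorem 2.** Work also on the event of Lemma 5. By symmetry, monotonicity and the marginal bounds, it suffices to prove $|e_{11}(t_0)|\lesssim B$ at grid points with $x_0,y_0\le1/2$. If $a<M_1B$, this follows from (5) and monotonicity. So assume $a\ge M_1B$.

Let $m$ be the largest integer with $2^{-m}a\ge C_2B$, for a constant $C_2\ge1$ chosen below. Taking $M_1\ge4C_2$ ensures $2\le m\le L$. For $2\le i\le m$, let $k_i\ge0$ be the least integer such that

$$2^{k_i}\epsilon\ge C_1\big(A_0+B\max(2^{1-i},2^{i-m})^\gamma\big)$$

and $Z_{i,l}\le c_14^l\epsilon^2$ for all $l\ge k_i$ with $2^l\epsilon\le1$. We have $mA_0\le A_0\log_2(a/B)\lesssim B$. By Lemma 5,

$$\sum_i2^{k_i}\epsilon\lesssim m\epsilon+mA_0+B+\sum_l2^l\epsilon\sum_i\frac{Z_{i,l}}{4^l\epsilon^2}\lesssim B.\tag{25}$$

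The constant does not depend on $C_2$, and we choose $C_2$ to exceed it.

Let $R_i$ be $S_i$ widened about its centre to area $2^{k_i}\epsilon$. By (25), $R_i\subset\frac12W$ and $d(R_i)\le\max(2^{1-i},2^{i-m})$. Lemma 4 shows that $R_i$ is good. Freeze the coefficients at $t_1=t_0$. Then (23) gives

$$\Big|\int_{R'}u\Big|\lesssim|R_i|^2,\qquad R'\subset R_i.\tag{26}$$

Let $J_i=y_0+(2^{-i-1}y_0,2^{-i}y_0]$, and let $\bar u_i$ be the average of $u(x_0,\cdot)$ over $J_i$. Let $I_i$ be the left half of the base of $R_i$. For $x\in I_i$, $y'\in J_{i+1}$ and $y\in J_i$, positivity of $\mu$ gives

$$u(x_0,y')-u(x_0,y)\le u(x,y')-u(x,y)+\Lambda|R_i|.$$

Average over $x,y,y'$ and use (26), to obtain $\bar u_{i+1}-\bar u_i\le C|R_i|$. The bound along vertical segments gives $|\bar u_2|\lesssim B$. Hence $\bar u_m\le CB$ by (25). Since $\widehat F_n$ is monotone,

$$e_{11}(t_0)\le\bar u_m+CB+\Lambda2^{-m}a\le CB .$$

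Reflecting the intervals $J_i$ about $y_0$ reverses the one-sided inequalities, and gives $e_{11}(t_0)\ge-CB$. □

## 7. Lower Bounds.

On rectangles somewhat larger than $n^{-1/3}$, the NPMLE reproduces the noise. We add these errors over all shapes with the Riesz product that Halász (1981) introduced for the discrepancy of planar point sets.

**Proof of Theorem 3.** By shrinking and reflecting $S$, assume that it is a dyadic square inside $\frac12W$ for a fixed $t_0$. Constants may depend on $S$. Fix an integer $k\ge1$, and let $A$ be the power of two in $[2^{8k}\epsilon,2^{8k+1}\epsilon)$. Let $\mathcal R$ consist of the dyadic rectangles in $S$ of area $A$ with both sides at most $n^{-1/12}$. They have $N\asymp L$ shapes for large $n$. We claim that, uniformly over $R\in\mathcal R$,

$$\Pr\Big(\Big|\int h_Re_{11}\Big|\le8^k\epsilon^2\Big)\lesssim2^{-k}+o(1).\tag{27}$$

By (24) and Markov's inequality, except with probability $O(2^{-k})$,

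$$Z(K^{l+1}R,\ K^22^l\epsilon)\le c_14^l\epsilon^2\quad\text{for all }l\ge k\text{ with }2^l\epsilon\le1.$$

Since $A_0+B\,d(R)^\gamma=o(\epsilon)$, Lemma 4 then shows that all subrectangles of $R$ of area $2^k\epsilon$ are good. Freeze the coefficients at the centre $t_1$ of $R$. By (23) and (19), every subrectangle of area $C2^k\epsilon$ contains a zero of $H$. For large $k$, Lemma 3 now gives

$$|\Delta H(R')|\lesssim k4^k\epsilon^2\lesssim8^k\epsilon^2,\qquad R'\subset R.$$

By Theorem 2, $\|q_\alpha-p_\alpha(t_1)\|_R\le3\sup_R|q_\alpha-p_\alpha(t_1)|=o_P(1)$. Lemma 1 then gives $\|1/q_\alpha-1/p_\alpha(t_1)\|_R=o_P(1)$. Also $Z(R)=O_P(\epsilon^2)$ for fixed $k$. Apply (21) to the four quarters of $R$, and freeze both of its terms. Since $\int h_Ru=\int h_Re_{11}$,

$$\frac wa\int h_Re_{11}=\sum_\alpha\frac{s_\alpha}{p_\alpha(t_1)}\int h_R\,d\zeta_\alpha+O(8^k\epsilon^2)+o_P(\epsilon^2).$$

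The sum is a centred mean of bounded independent variables. Its standard deviation is of order $\sqrt{A/n}\asymp16^k\epsilon^2$. The Berry-Esseen error is $O((nA)^{-1/2})$, and (27) follows.

By Markov's inequality, with probability $1-O(2^{-k})-o(1)$, at least half of the rectangles in $\mathcal R$ satisfy $|\int h_Re_{11}|>8^k\epsilon^2$. Work on this event. Number the shapes by width, and put

$$\chi_j=\sum_{R\text{ of shape }j}\pm h_R,$$

with signs chosen to make each $\pm\int h_Re_{11}$ nonnegative. A product of distinct $\chi_j$ with extreme indices $j<j'$ is a signed sum of functions $h_R$ over a partition of $S$ into rectangles of area $2^{j-j'}A$. It has integral zero. By (18), its integral against $e_{11}$ is $O(2^{j-j'}A)$.

For $0<b\le1/2$, the product $\Psi=\prod_j(1+b\chi_j)$ is thus nonnegative with average one on $S$. Expanding it gives

$$2|S|\sup_S|e_{11}|\ge\int_Se_{11}(\Psi-1)\ge b\,\frac{N|S|}{2A}\,8^k\epsilon^2-Cb^2A\sum_{j<j'}\Big(\frac{1+b}2\Big)^{j'-j}.$$

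The last sum is $O(N)$. Choosing $b$ small in terms of $k$ and $S$ gives $\sup_S|e_{11}|\ge c\epsilon L$. It remains to choose $k$ large in terms of $\beta$. □

**Proof of Theorem 4.** For small $\beta$, all members of $\mathcal N$ satisfy (A1) and (A2) with common constants. Theorem 2 therefore gives the upper bound.

For the lower bounds, take a smooth $\varphi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $A$ be $\epsilon$ or $(nL)^{-1/3}$. Let $\ell_1,\dots,\ell_N$ be the powers of two for which both $\ell_j$ and $A/\ell_j$ are at most $n^{-1/12}$. Then $N\asymp L$. For an interior point $t=(t_1,t_2)$ and a small $b>0$, set

$$\Phi_t(x,y)=bA\sum_{j=1}^N\varphi\Big(\frac{x-t_1}{\ell_j}\Big)\varphi\Big(\frac{y-t_2}{A/\ell_j}\Big).$$

The mixed derivative of the $j$th term vanishes unless $\ell_j/2<|x-t_1|<\ell_j$. These sets are disjoint, so $|\partial_1\partial_2\Phi_t|\le b\|\varphi'\|_\infty^2$. Let $F_0$ be the distribution function of $f_0$. For small $b$ and large $n$, $F_0+\Phi_t$ has a density in $\mathcal N$. Moreover,

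$$\Phi_t(t)=bNA,\qquad\int\Phi_t^2\le4b^2A^3\sum_{j,j'}2^{-|j-j'|}\le12b^2NA^3 .$$

The perturbation changes each cell probability by $\pm\Phi_t$, on a set where these probabilities are bounded below. The Kullback-Leibler divergence of the resulting sample from the sample under $F_0$ is therefore $O(b^2nNA^3)$.

First take $A=\epsilon$. The square $[1/4,3/4]^2$ contains order $n^{1/6}$ points $t$ for which the supports of the $\Phi_t$ are disjoint. For small $b$, the divergences are a small multiple of the logarithm of this number. Fano's inequality gives the lower bound $c\epsilon L$ in the supremum norm.

Finally take $A=(nL)^{-1/3}$ and a fixed $t$. The divergence is bounded, and Le Cam's two-point inequality gives the lower bound $cNA\asymp n^{-1/3}L^{2/3}$. Both inequalities can be found in Tsybakov (2009, Chapter 2). □
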